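# THE LINEAR RATE OF A PROJECTION-TYPE METHOD FOR THE GENERALIZED LINEAR COMPLEMENTARITY PROBLEM CANNOT BE APPROXIMATED

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the rate estimate of Sun, Zhou and Ren for their projection-type method can be improved on square, strongly monotone problems over a polyhedral cone. The asymptotic rate from the worst starting point lies between $\max\{0,1-\varphi\}$ and $1$, where $\varphi$ is the relaxation parameter. Under a scaling condition it is at most $1-c_*/(\kappa+\kappa_0)$, where $\kappa$ is the condition number and the explicit constant $c_*$ is best possible. For all rational parameters of the method and every small $\varepsilon>0$, it is undecidable whether the rate is within $\varepsilon$ of the lower end of its range or within $\varepsilon$ of $1$. This holds for one fixed cone, which has equality constraints, and for bounded $\kappa$. It is also undecidable whether all runs converge Q-linearly in the original unknown. An undecidable gap between a fixed rate and $1-\varepsilon$ persists for the projection-contraction stepsize and for Tseng's stepsize.

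**AMS Subject Classification:** 90C33, 65K15, 03D35

**Key Words:** GLCP, projection-type method, Armijo rule, linear convergence rate, undecidability

## 1. Introduction

Let $F(u)=Mu+p$ and $G(u)=Nu+q$, with $M,N\in R^{n\times n}$ and $p,q\in R^n$. Let $\mathcal K=\{z\mid Az\ge0,\ Bz=0\}$ have dual cone $\mathcal K^0$. The generalized linear complementarity problem (GLCP) asks for $u^*$ with

$$F(u^*)\in\mathcal K,\qquad G(u^*)\in\mathcal K^0,\qquad F(u^*)^\top G(u^*)=0. \tag{1.1}$$

Sun, Zhou and Ren [14] solve (1.1) by a predictor-corrector method with an Armijo rule. Their Theorem 4.7 asserts Q-linear convergence of $\|u^k-u^*\|$. The distance of their factor from $1$ is at most of order $\kappa^{-2}$, where $\kappa$ is the ratio of the Lipschitz constant of $NM^{-1}$ to its modulus of strong monotonicity.

The method is a relative of the projection-contraction methods [7, 13] and of Tseng's splitting [16]. For methods of this kind, linear convergence is well understood, and bounds of order $1-\mathrm{const}/\kappa$ are known (see [6, 15, 16]). For some other first-order methods, the local rate on an individual nondegenerate problem can be read from a spectrum (see [4, 9]). The ideal improvement of [14] would likewise give the true rate of each problem from its data.

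We show that this is impossible, even approximately. Assume that $M$ is nonsingular and $NM^{-1}$ is positive definite. We first prove that the rate from the worst starting point is at least $\max\{0,1-\varphi\}$. If $\|NM^{-1}\|$ is not too small, it is at most $1-c_*/(\kappa+\kappa_0)$.

For rational parameters of the method, we then construct rational problems over one fixed cone. Each has its rate near one of these two bounds, and no algorithm can tell which. Consequently every computable rate bound is essentially no better than $1-c_*/\kappa$ on infinitely many problems whose true rate is almost the best possible. The same problems show that the conclusion of [14, Theorem 4.7] can fail, and that no decidable condition on the data characterizes when it holds.

The closest earlier results concern stability. Blondel et al. [2, 3] used Hooper's theorem [8] to prove that stability is undecidable for piecewise affine and saturated linear systems. Korda [10] and Löfberg [11] transferred this to neural network control and to linear model predictive control. Our iteration is always a strict contraction toward the solution in the variable $F(u)$, and its form and its two adaptive stepsizes are prescribed.

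We take the use of Hooper's theorem and the coding of tapes by real numbers from [2, 3], and the recording of history and erasing of scratch space from Bennett [1]. We add two ingredients. The first is an exact simulation by an iteration whose matrix is arbitrarily close to a diagonal one. The second uses the Armijo rule as a switch: it takes tiny steps while the simulation is correct, and eventually takes unit steps after any error.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $P_{\mathcal K}$ for the projection onto $\mathcal K$, and $[t]_+=\max\{t,0\}$, taken coordinatewise. A superscript $+$ marks the next iterate.

## 2. Preliminary

This section recalls the method and finds the range of its rate.

**Assumption 2.1.** The matrix $M$ is nonsingular, $\mathcal K\ne\{0\}$, and $H=NM^{-1}$ satisfies $\beta:=\lambda_{\min}((H+H^\top)/2)>0$.

This implies Assumption 2.1 of [14], and also the strong monotonicity used in the proofs there. Put $L=\|H\|$ and $\kappa=L/\beta$. With $z=F(u)$ we have $G(u)=Hz+\bar q$, where $\bar q=q-Hp$. Thus (1.1) is a strongly monotone variational inequality, and it has a unique solution $z^*=F(u^*)$ (see [5]). For each $\rho>0$, this solution is the only zero of

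$$R(z,\rho)=z-P_{\mathcal K}[z-\rho(Hz+\bar q)].$$

In the variable $z$, Algorithm 4.1 of [14] reads as follows.

**Algorithm 2.1.** Fix $\sigma,\gamma\in(0,1)$ and $\varphi\in(0,2)$, and put $c=\varphi(1-\sigma)$. Start from any $z\in\mathcal K$, and stop when $z=z^*$. Otherwise let $\rho$ be the first of $1,\gamma,\gamma^2,\dots$ for which $R=R(z,\rho)$ satisfies

$$\rho\|HR\|\le\sigma\|R\|, \tag{2.1}$$

and set

$$d=(I-\rho H)R,\qquad \lambda=c\,\|R\|^2/\|d\|^2,\qquad z^+=P_{\mathcal K}[z-\lambda d]. \tag{2.2}$$

The R-factor and the Q-factor of a run $u^k=F^{-1}(z^k)$ are

$$\limsup_k\|u^k-u^*\|^{1/k}\qquad\text{and}\qquad \limsup_k\frac{\|u^{k+1}-u^*\|}{\|u^k-u^*\|}.$$

Both are $0$ if the run stops, and the first never exceeds the second (see [12]). A run is Q-linear if its Q-factor is below $1$. The *rate* $r(\mathcal P)$ of a problem $\mathcal P$ is the supremum of the R-factors of all its runs. Define

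$$c_*=\frac{c\,\gamma\sigma}{1+\gamma^2\sigma^2},\qquad \kappa_0=\frac{2\sigma}{(2-\varphi)(1-\sigma)}.$$

**Theorem 2.1.** *Under Assumption 2.1, with $t_0=\min\{L,\gamma\sigma\}$, each step satisfies*

$$(1-\varphi)\|z-z^*\|\le\|z^+-z^*\|\le\Big(1-\frac{2ct_0}{(1+t_0^2)(\kappa+\kappa_0)}\Big)^{1/2}\|z-z^*\|.$$

*Hence $[1-\varphi]_+\le r(\mathcal P)<1$. If $L\ge\gamma\sigma$, then $r(\mathcal P)\le1-c_*/(\kappa+\kappa_0)$.*

*Proof.* Let $\bar z=z-R$. The projection inequality gives $\langle R-\rho(Hz+\bar q),\bar z-z^*\rangle\ge0$. Also $\langle Hz^*+\bar q,\bar z-z^*\rangle\ge0$. These two inequalities and (2.1) give

$$\langle d,\bar z-z^*\rangle\ge\rho\beta\|\bar z-z^*\|^2,\qquad \langle d,R\rangle\ge(1-\sigma)\|R\|^2. \tag{2.3}$$

Adding them, we get $(1-\sigma)\|R\|^2\le\|d\|\,\|z-z^*\|$. Hence $\|z^+-z\|\le\lambda\|d\|\le\varphi\|z-z^*\|$, which proves the lower bound.

For any $\lambda>0$, (2.3) also gives

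$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\lambda\big\{2\langle d,R\rangle-\lambda\|d\|^2+2\rho\beta\|\bar z-z^*\|^2\big\}. \tag{2.4}$$

Put $t=\min\{\sigma,\rho L\}$. Either $\rho=1$, or $\rho/\gamma$ was rejected and so $\rho L>\gamma\sigma$. In both cases $t\ge t_0$. Since $\|d\|^2\le(1+t^2)\|R\|^2$, we have $\lambda\ge c/(1+t^2)$. The expression in braces is at least

$$(2-\varphi)(1-\sigma)\|R\|^2+2\rho\beta\|\bar z-z^*\|^2\ge2t\Big(\frac{\|R\|^2}{\kappa_0}+\frac{\|\bar z-z^*\|^2}{\kappa}\Big)\ge\frac{2t\,\|z-z^*\|^2}{\kappa+\kappa_0}.$$

The upper bound follows because $t/(1+t^2)$ increases on $[0,1]$. Finally, R-factors do not depend on the norm. □

**Remark 2.1.** The contraction above is in the norm $\|M(u-u^*)\|$. The proof of [14, Lemma 4.4] passes to $\|u-u^*\|$ by using $\|M^{-1}\|\,\|M(u-u^*)\|\le\|u-u^*\|$, whereas the valid inequality goes the other way. Theorem 4.3 below shows that this step cannot be repaired.

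We shall use the following result.

**Theorem 2.2** (Hooper [8]). *No algorithm decides whether a given deterministic one-tape Turing machine has a configuration from which it never halts. Here a configuration has an arbitrary state and an arbitrary doubly infinite tape.*

## 3. Existence of Confined Orbits

In this section we turn Hooper's question into the question whether a nearly diagonal iteration has a nonzero orbit inside a given polyhedral cone.

**Lemma 3.1.** *There are a finite union $X\subset R^{n_0}$ of disjoint rational polytopes and an injective map $f:X\to R^{n_0}$, rational affine on each polytope, with the following property. Call $\theta\in\mathbb Q^2\cap[0,1]^2$ immortal if some point with first two coordinates $\theta$ has its whole forward orbit in $X$, and mortal otherwise. Then no algorithm decides whether $\theta$ is immortal.*

*Proof.* Consider a device with three stacks $S_1,S_2,S_3$, each holding an infinite binary word, and two bits called *match* and *done*. It has the following finitely many instructions:

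- move the top bit of one stack onto another;
- set *match* to $0$ if the top bit of a given stack differs from a given bit;
- if *match* $=1$, pop a given stack;
- if *match* $=1$, push a given bit onto a given stack;
- set *match* to $1-$*done*;
- set *done* to $1$ if *match* $=1$;
- set *done* to $0$;
- fail if *done* $=0$.

Let $\mathcal T$ be a Turing machine. Adding states and symbols on which it halts does not affect Hooper's question. So we may code its states by all binary words of one length, and its symbols likewise. Let $S_1$ list the symbols to the left of the head, nearest first. Let $S_2$ list the state, the scanned symbol and the symbols to the right. Every pair $(S_1,S_2)$ then codes a configuration. A step of $\mathcal T$ replaces a pair of prefixes according to a finite table, and $\mathcal T$ halts if no entry applies.

The device performs this step by the following program. First it clears *done*. Then, for each table entry, it does four things:

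1. It sets *match* to $1-$*done*.
2. It compares both prefixes bit by bit, parking the bits on $S_3$ and returning them.
3. It makes the replacement by conditional pops and pushes.
4. It sets *done* to $1$ if *match* $=1$.

Finally it fails if *done* $=0$. The program is a finite word $i_1\cdots i_l$ of instructions. From any memory contents, it fails if $\mathcal T$ halts, and otherwise performs one step of $\mathcal T$.

Number the instructions $0,\dots,b-1$. For a number $t\in[0,1]$, *pushing* $i$ means $t\mapsto(2i+t)/(2b)$. The images $E_i$ of $[0,1]$ are disjoint, and *popping* is the inverse map on each $E_i$. A number represents the binary word obtained by popping it while it lies in $E_0\cup E_1$, and continuing with zeros if it leaves that set. Every infinite binary word is represented, and pushes and pops of bits act correctly on the represented words.

A point of $X$ has the following coordinates, all in $[0,1]$: $\theta_1,\theta_2,t_1,t_2$, three stack values, the two bits, and a history coordinate $t_3$. The map $f$ leaves $\theta$ unchanged. There are two kinds of polytopes.

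(a) Fix an instruction $i$, the top bits of the three stacks and the values of the two bits, such that $i$ does not fail. Require these values, together with $t_1\in E_i$ and $\theta_2\le t_2\le1/2$. Here $f$ executes $i$, pops $t_1$ and doubles $t_2$.

(b) One further polytope is given by $(t_1,t_2)=(0,1)$. Here $f$ sets $(t_1,t_2)$ equal to $\theta$.

These polytopes are disjoint, and $f$ is injective on each. Number them $0,\dots,b'-1$. On polytope $j$, let $f$ also replace $t_3$ by $(2j+t_3)/(2b')$. Then $f$ is injective on $X$. Neither $X$ nor $f$ depends on $\mathcal T$.

Given $\mathcal T$, obtain $\theta_1$ from $0$ by pushing $i_l,\dots,i_1$, and let $\theta_2=2^{-l}$. An orbit in $X$ with this $\theta$ must reach (b), since in (a) the positive number $t_2$ doubles. From then on it repeats the program without failing, so $\mathcal T$ has a non-halting configuration. Conversely, such a configuration gives an orbit in $X$ that starts in (b). Theorem 2.2 completes the proof. □

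A *shear* is a map $\xi\mapsto\xi+[\ell(\xi)]_+b$, where $\ell$ is a rational affine function, $b$ is a rational vector, and $\ell(\xi+b)=\ell(\xi)$ for all $\xi$.

**Lemma 3.2.** *There is a composition $\Phi$ of shears of some space $R^{n_0}\times R^{n_0'}$ such that $\Phi(\chi,0)=(f(\chi),0)$ for $\chi\in X$, while $\Phi(\chi,0)\notin R^{n_0}\times\{0\}$ for $\chi\notin X$.*

*Proof.* Let $\psi$ be built from rational affine functions by rational linear combinations and maxima. We have $t=[t]_+-[-t]_+$ and $\max\{t,t'\}=t'+[t-t']_+$. So shears can write the subexpressions of $\psi$ into scratch coordinates that start at zero. They can then add $\pm\psi$ to a coordinate not occurring in $\psi$, and erase the scratch coordinates in reverse order.

Let $f_i$ be the affine formula for $f$ on the polytope $X_i$. Let $\phi_i\ge0$ be the largest violation of the inequalities defining $X_i$. The polytopes are compact and disjoint. Hence, for a large integer $\Gamma$, the coordinatewise maximum $\hat f=\max_i(f_i-\Gamma\phi_i)$ agrees with $f$ on $X$. The same construction gives a map $\check f$ that agrees with $f^{-1}$ on $f(X)$.

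Starting from $(\chi,\chi',t)=(\chi,0,0)$, perform in order

$$t\leftarrow t+\min_i\phi_i(\chi),\quad \chi'\leftarrow\chi'+\hat f(\chi),\quad \chi\leftarrow\chi-\check f(\chi'),\quad \chi\leftarrow\chi+\chi',\quad \chi'\leftarrow\chi'-\chi.$$

If $\chi\in X$, the result is $(f(\chi),0,0)$. Otherwise it has $t>0$. □

For $y=(x,w)$ write $\Pi y=(x,[w]_+)$. We identify $R^2$ with $\mathbb C$.

**Lemma 3.3.** *Let $a\in\mathbb Q$ and $\eta>0$. Let $\Omega\subset\mathbb Q+\mathrm i\mathbb Q$ be a set whose closure contains a neighborhood of $1$. There are a rational matrix $W$ acting on $y=(x,w)$, constants $B_0,B_1>0$, and cones $\Lambda_\theta=\{y\mid V_\theta y\le0\}$ with $V_\theta$ rational affine in $\theta$, such that:*

*(i) $\|W-\mathrm{diag}(I,aI)\|\le\eta$. The $x$-to-$x$ block of $W$ is the identity, except for one $2\times2$ diagonal block, which is multiplication by some $\omega\in\Omega$.*

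*(ii) If $\theta$ is mortal, the only forward orbit of $y^+=\Pi Wy$ contained in $\Lambda_\theta$ is zero.*

*(iii) If $\theta$ is immortal, there is an orbit in $\Lambda_\theta$ with $w\ge0$ and $1\le\|y\|\le B_1$, along which the first coordinate of $w$ jumps from $0$ to $B_0$ infinitely often.*

*Proof.* Let $\Phi$ consist of the shears $(\ell_i,b_i)$, $i=1,\dots,l$, in this order. Let $\ell_i(\xi,s)$ be the linear form with $\ell_i(\xi,1)=\ell_i(\xi)$. Choose an integer $C_1$ that bounds the maximum norm of the input and all successive results of these shears on $X\times\{0\}$. Choose an integer $C_2$ that bounds every $|\ell_i|$ on the cube $\|\xi\|_\infty\le C_1$.

Take a positive integer $m$ and put $T=2lm$. We use phases $j=0,\dots,T-1$, counted modulo $T$. Phase $j$ *opens gate* $i$ if $j$ is even and $2m(i-1)\le j<2mi$. Take $\omega\in\Omega$, distinct rational points $c_j$ of the unit circle, and an integer $\Gamma$ with

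$$\Gamma(1-\langle c_j,c_{j'}\rangle)\ge2+|a|\qquad(j\ne j'). \tag{3.1}$$

Let $x=(s,\zeta,\xi)$ with $s\in R$ and $\zeta\in\mathbb C$, and let $w=(\tau_0,\dots,\tau_{T-1},g_1,\dots,g_l)$. The variables $\zeta,\tau$ form a clock, and the gates $g_i$ move $\xi$. Define the iteration by

$$\begin{aligned}
s^+&=s,\qquad \zeta^+=\omega\zeta+\sum_j(c_{j+1}-\omega c_j)\tau_j,\qquad \xi^+=\xi+\frac1m\sum_ig_ib_i,\\
\tau_{j+1}^+&=\big[a\tau_{j+1}+s-\Gamma(s-\langle c_j,\zeta\rangle)\big]_+,\\
g_i^+&=\Big[ag_i+\ell_i(\xi,s)-(1+|a|)C_2\sum_{j\text{ not opening }i}\tau_j\Big]_+.
\end{aligned}$$

The cone $\Lambda_\theta$ is defined by

$$\tau\ge0,\quad \sum_j\tau_j=s,\quad \zeta=\sum_j\tau_jc_j,\quad 0\le g_i\le C_2s,\quad \|\xi\|_\infty\le C_1s,$$

and by one more requirement. The numbers $\xi_1-\theta_1s$, $\xi_2-\theta_2s$ and the last $n_0'$ coordinates of $\xi$ must have absolute value at most $(C_1+1)(s-\tau_0)$.

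To prove (ii), take a nonzero orbit in $\Lambda_\theta$. Since $s=0$ forces $y=0$, we may assume $s=1$. By (3.1) and $\tau_{j+1}\le1-\tau_j$,

$$\tau_{j+1}^+\le[2\tau_j-1]_+\le\tau_j. \tag{3.2}$$

The second inequality is strict when $0<\tau_j<1$. Both $\tau$ and $\tau^+$ have sum $1$. So exactly one $\tau_j$ equals $1$, and this phase $j$ advances by one at each step.

If the current phase does not open gate $i$, then $g_i^+=0$ by the choice of $C_2$. Odd phases open no gate. Hence, after the first step, $g=0$ at every even phase. The two steps that start at a phase opening gate $i$ therefore send $\xi$ to $\xi+m^{-1}[\ell_i(\xi)]_+b_i$. Since $\ell_i$ is constant along $b_i$, $m$ such pairs perform the $i$th shear, and a full period performs $\Phi$.

At each phase $0$, the cone forces $\xi=(\chi,0)$ with $(\chi_1,\chi_2)=\theta$. By Lemma 3.2, the successive points $\chi$ after the first step form an orbit of $f$ in $X$. Thus $\theta$ is immortal.

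To prove (iii), take a point $\chi$ witnessing that $\theta$ is immortal. Start from $s=\tau_0=1$, $\zeta=c_0$, $\xi=(\chi,0)$, with all other coordinates zero. At phase $j$ the formulas give $\zeta^+=c_{j+1}$ and $\tau_{j+1}^+=1$, and the other coordinates of $\tau^+$ vanish by (3.2). The vector $\xi$ moves along the segments joining the successive results of the shears. By induction, the orbit stays in $\Lambda_\theta$. It is bounded independently of $\theta$, and $\tau_0$ jumps from $0$ to $1$ once in each period.

It remains to arrange (i). Replace the variables $\tau,\xi,g$ by $\epsilon_2\tau$, $\epsilon_2^2\xi$, $\epsilon_1\epsilon_2^2g$, with rational $\epsilon_1,\epsilon_2\in(0,1)$. This commutes with $\Pi$ and preserves (ii) and (iii), with $B_0=\epsilon_2$. The nonzero blocks of $W-\mathrm{diag}(I,aI)$ are then bounded as follows.

| Block | Bound on its norm |
|---|---|
| $\xi$ to $g$ | $O(\epsilon_1)$ |
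| $g$ to $\xi$ | $O(1/(m\epsilon_1))$ |
| $\zeta$ to $\zeta$ | $\lvert\omega-1\rvert$ |
| $(s,\zeta)$ to $\tau$, and $(s,\tau)$ to $g$ | $O(\epsilon_2\Gamma\sqrt T)$ |
| $\tau$ to $\zeta$ | $\epsilon_2^{-1}\sqrt T\max_j\lvert c_{j+1}-\omega c_j\rvert$ |

The implied constants depend only on $a$, $C_2$ and the shears. Choose $\epsilon_1$ small. Next choose $m$ large, so that in particular $e^{2\pi\mathrm i/T}$ is close to $1$ and lies in the closure of $\Omega$. Fix $\Gamma>(2+|a|)/(1-\cos(2\pi/T))$, and then choose $\epsilon_2$ small. Finally take $\omega$ and $c_j$ close enough to $e^{2\pi\mathrm i/T}$ and $e^{2\pi\mathrm ij/T}$. This is possible because rational points are dense on the circle. Then (3.1) and (i) hold. □

## 4. Construction and Convergence

Fix rational $\sigma,\gamma,\varphi$ and $0<\varepsilon<\frac12\min\{1,\varphi\}$. We construct problems $\mathcal P_\theta$ in four steps. Every number that we choose is rational, and only Step 4 involves $\theta$.

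**Step 1. The diagonal entries.** The function $1-ch/(1-h)$ decreases from $1$ to $1-\varphi$ on $[0,\sigma]$. Choose $h_2\in(0,\sigma)$, $h_2\ne1/2$, with

$$[1-\varphi]_+<r_0:=1-\frac{ch_2}{1-h_2}<[1-\varphi]_++\varepsilon.$$

Put $h_0=\min\{h_2,1-h_2\}$. Since $r_0>0$, we have $ch_0(1-h_0)<(1-h_2)^2$. Take $h$ close to $h_0$, $\bar h$ close to $h_2$, and $t\in(\gamma\sigma,\sigma)$ close to $\gamma\sigma$. Together with a suitable $h_1$, these can be chosen so that

$$h_0<h_1<h<\tfrac12,\qquad \max\{h,h_2\}<\bar h<\sigma,\qquad ch(1-h)<(1-\bar h)^2, \tag{4.1}$$

and $\hat\lambda th/h_0<c_*+\varepsilon$, where $\hat\lambda=c/(1+t^2)$. Note that $h_2(1-h_2)<h_1(1-h_1)<h(1-h)$.

**Step 2. The small stepsize.** Let $\hat\rho$ be a power of $\gamma$, and put $t_-=\sqrt{t^2-5\hat\rho}$ and $t_+=\sqrt{t^2+5\hat\rho}+\hat\rho$. Take $\hat\rho$ so small that

$$\gamma\sigma<t_-,\qquad t_+<\sigma,\qquad \hat\rho\le\varepsilon t_-,\qquad \hat\lambda t_+h/h_0<c_*+\varepsilon. \tag{4.2}$$

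Set $\hat r=1-\hat\lambda\hat\rho h(1-\hat\rho h)\in(0,1)$ and $a=(1-\hat\lambda(1-\hat\rho h))/\hat r$.

Choose $\delta>0$ with $\delta<h_0$, $\delta\le\bar h-\max\{h,h_2\}$ and $\hat\lambda t_+h/(h_0-\delta)<c_*+\varepsilon$. Lemma 4.2 will impose a further upper bound on $\delta$. That bound depends only on the numbers chosen before $\delta$.

**Step 3. The simulating block.** The polynomial $\psi(\tau)=(1-\hat\lambda\tau(1-\tau))/\hat r$ has $\psi(\hat\rho h)=1$ and $\psi'(\hat\rho h)\ne0$. So it maps a small complex disc about $\hat\rho h$, not containing $0$, homeomorphically onto a neighborhood of $1$. Let $\Omega$ be the image of the points of $\mathbb Q+\mathrm i\mathbb Q$ in this disc, and apply Lemma 3.3.

Split matrices into blocks according to $y=(x,w)$. Let $J_{11}$ equal $\hat\rho hI$, except that the block corresponding to $\omega$ is multiplication by $\psi^{-1}(\omega)$. Put

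$$J_{12}=\frac{\hat r}{\hat\lambda}J_{11}^{-1}W_{12},\qquad J_{21}=\frac{\hat r}{\hat\lambda}W_{21}J_{11}^{-1},\qquad J_{22}=I+\frac{\hat rW_{22}-I}{\hat\lambda}-J_{21}J_{12}.$$

Block multiplication gives

$$I-\hat\lambda(I-J)S=\hat rW,\qquad\text{where }S=\begin{pmatrix}J_{11}&J_{12}\\0&I\end{pmatrix}. \tag{4.3}$$

The formulas show that $\|J-\hat\rho hI\|\to0$ as $\eta\to0$, whatever the dimension. Fix $\eta$ so that the rational matrix $H_y=J/\hat\rho$ satisfies $\|H_y-hI\|\le\delta/2$.

**Step 4. The problem.** Add variables $e=(e_1,e_2)$ and $v=(v_0,v')$, where $v'$ has one coordinate for each row of $V_\theta$. Define a matrix $H_0$ acting on $z=(y,v,e)$ by

$$\begin{aligned}
(H_0z)_y&=H_yy,& (H_0z)_{v'}&=hv'+\delta'V_\theta S^{-1}y,\\
(H_0z)_{v_0}&=hv_0+\delta'(e_1+e_2),\qquad& (H_0z)_{e_i}&=h_ie_i+\delta'\mathbf 1^\top v.
\end{aligned}$$

Let $D=\mathrm{diag}(hI,h_1,h_2)$. Fix $\delta'>0$ so small that $\|H_0-D\|\le\delta$ for all $\theta\in[0,1]^2$. Then $\|H_0\|\le\bar h$. The rational quadratic form

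$$(1+t^2)\|y\|^2-\|(I-\hat\rho H_0)(y,0,0)\|^2 \tag{4.4}$$

differs from $t^2\|y\|^2$ by at most $5\hat\rho\|y\|^2$, so it is positive definite. Complete the squares, and write each positive coefficient as a sum of four rational squares. This computes a rational matrix $Z$, with $4\dim y$ rows, such that (4.4) equals $\hat\rho^2\|Zy\|^2$.

Give $Z$ zero columns for $v$ and $e$, add a variable $o\in R^{4\dim y}$, and set

$$H=\begin{pmatrix}H_0&-Z^\top\\Z&I\end{pmatrix},\qquad \mathcal K=\{(x,w,v,e,o)\mid w\ge0,\ v\ge0,\ e\ge0,\ o=0\}.$$

Let $p=0$. Let $q$ have entries $1$ in the coordinates $w,v$ and $0$ elsewhere. Let $M$ be the identity, except that its diagonal entry at the first coordinate of $w$ is $1/B_2$, where $B_2\ge2B_1/(\hat rB_0)$. Finally let $N=HM$.

This defines $\mathcal P_\theta$. Its solution is $u^*=0$. Moreover,

$$h_0-\delta\le\beta\le1,\qquad t_-\le\hat\rho L\le t_+,\qquad \hat\rho\|Zy\|\ge t_-\|y\|. \tag{4.5}$$

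In particular, Assumption 2.1 holds. Since $\hat\rho L<\sigma$, the search (2.1) tries only stepsizes $\rho\in[\hat\rho,1]$.

Call $z\in\mathcal K$ *small* if $(L+1/\hat\rho)\|z\|\le1$. By Theorem 2.1, every run becomes small and stays small. We omit the coordinate $o$ of $z$ and $R$, which is zero. For small $z$ and $\rho\in[\hat\rho,1]$, the choice of $q$ gives

$$R_x=\rho(H_yy)_x,\qquad R_w=w,\qquad R_v=v,\qquad R_{e_i}=\min\{e_i,\ \rho h_ie_i+\rho\delta'\mathbf 1^\top v\}. \tag{4.6}$$

Furthermore,

$$d=\big((I-\rho H_0)R,\,-\rho ZR_y\big),\qquad z^+=P_{\mathcal K}[z-\lambda(I-\rho H_0)R]. \tag{4.7}$$

The next two lemmas describe the two possible behaviors of a run.

**Lemma 4.1.** *If $z\ne0$ is small and $(v,e)=0$, then $\rho=\hat\rho$, $\lambda=\hat\lambda$ and $y^+=\hat r\,\Pi Wy$. Moreover, $(v^+,e^+)=0$ if and only if $y\in\Lambda_\theta$.*

*Proof.* By (4.6), each trial residual has the form $(R_y,0,0)$, and it is nonzero. For $\rho\ge\hat\rho/\gamma$, (4.2) and (4.5) give $\rho\|HR\|\ge\rho\|ZR_y\|>\sigma\|R\|$. Hence $\rho=\hat\rho$ and $R_y=Sy$.

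The definition of $Z$ gives $\|d\|^2=(1+t^2)\|R\|^2$, so $\lambda=\hat\lambda$. Now (4.3) and (4.7) give

$$y^+=\hat r\,\Pi Wy,\qquad e^+=0,\qquad v_0^+=0,\qquad (v')^+=\hat\lambda\hat\rho\delta'[V_\theta y]_+.\qquad\square$$

**Lemma 4.2.** *Let $\delta$ be sufficiently small in terms of the numbers chosen before it. If a run has a small iterate with $(v,e)\ne0$, then it does not stop, $\|y^k\|/\|z^k\|\to0$, and*

$$\limsup_k\|z^{k+1}\|/\|z^k\|\le[1-\varphi]_++\varepsilon.$$

*Proof.* The constants $C$ and $\nu$ below, and those in $O(\delta)$, depend only on numbers chosen before $\delta$. In particular, they do not depend on the dimension or on $\theta$.

By (2.1) and (4.7),

$$c/(1+\sigma^2)\le\lambda\le c/(1-\rho\bar h)^2.$$

For the current $\rho$ and $\lambda$, put $\mu(s)=1-\lambda\rho s(1-\rho s)$. For $s\in\{h,h_1,h_2\}$, (4.1) gives

$$0<1-\mu(s)\le c\,\frac{\rho s}{1-\rho\bar h}\cdot\frac{1-\rho s}{1-\rho\bar h}\le\frac{cs(1-s)}{(1-\bar h)^2}<1,$$

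because both fractions increase with $\rho$. Also $\mu(h_1)-\mu(h)=\lambda\rho(h-h_1)(1-\rho h-\rho h_1)$. Hence there is $\nu>0$ such that

$$\mu(h_1)-\mu(h)\ge\nu\ \text{ for all }\rho\in[\hat\rho,1],\qquad \mu(h_2)-\mu(h_1)\ge\nu\ \text{ for }\rho=1. \tag{4.8}$$

Keep $\rho$ and $\lambda$ fixed, and replace $H_0$ by $D$ in (4.6) and in the formula for $z^+$. The resulting step multiplies $x$ by $\mu(h)$ and $e_i$ by $\mu(h_i)$. It multiplies $w$ and $v$ by $[1-\lambda(1-\rho h)]_+\le\mu(h)$.

This replacement changes $R$ by at most $\delta\|z\|$. So it changes $z^+$ by at most $3\lambda\delta\|z\|\le C\delta\|z\|$. For fixed $\rho$ and $\lambda$ the update of $y$ involves only $y$, and the same comparison gives

$$\|y^+\|\le(\mu(h)+C\delta)\|y\|. \tag{4.9}$$

We require $C\delta\le\nu/2$. For $e_i$ there is a lower bound with no error term. By (4.6) and (4.7),

$$e_i^+\ge e_i-\lambda(1-\rho h_i)R_{e_i}+\lambda\rho\delta'\mathbf 1^\top v\ge\mu(h_i)e_i+\lambda\rho^2h_i\delta'\mathbf 1^\top v. \tag{4.10}$$

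If $v\ne0$, both $e_1^+$ and $e_2^+$ are positive. If $v=0$ and $e\ne0$, then $v_0^+=\lambda\rho\delta'(R_{e_1}+R_{e_2})>0$. So within two steps $e_1$ and $e_2$ are positive, and by (4.10) they remain so. In particular, the run does not stop.

From then on, (4.8)–(4.10) show that each step multiplies $\|y\|/e_1$ by at most $1-\nu/2$. Thus $\|y\|/e_1\to0$, and so $\|y\|/\|z\|\to0$.

For the trial stepsize $\rho=1$ we have $\|R_y\|\le2\|y\|$ and $\|R\|\ge h_1e_1$. Therefore

$$\|HR\|\le\bar h\|R\|+\|Z\|\,\|R_y\|=(\bar h+o(1))\|R\|.$$

Since $\bar h<\sigma$, all late steps have $\rho=1$.

Let $z'$ be $z$ with $e_2$ replaced by $0$. The comparison with $D$ gives

$$\|(z')^+\|\le\mu(h_1)\|z'\|+C\delta(\|z'\|+e_2).$$

By (4.8) and (4.10), at late steps

$$\frac{\|(z')^+\|}{e_2^+}\le\Big(1-\frac\nu2\Big)\frac{\|z'\|}{e_2}+\frac{C\delta}{\nu}.$$

Hence eventually $\|z'\|=O(\delta)e_2$. Also $\|ZR_y\|/e_2\to0$. It follows that, at late steps,

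$$\|R-h_2z\|=O(\delta)e_2,\qquad \|d-(1-h_2)R\|=O(\delta)e_2.$$

Thus $\lambda=c/(1-h_2)^2+O(\delta)$ and $\mu(h_2)=r_0+O(\delta)$. The comparison with $D$ now gives $\|z^+\|\le(r_0+O(\delta))\|z\|$. Since $r_0<[1-\varphi]_++\varepsilon$, the lemma follows for small $\delta$. □

We can now prove the main result.

**Theorem 4.3.** *Fix rational $\sigma,\gamma\in(0,1)$ and $\varphi\in(0,2)$, and let $0<\varepsilon<\frac12\min\{1,\varphi\}$. There is a computable family of rational problems $\mathcal P_\theta$ that satisfy Assumption 2.1. They share the same dimension and the same $\mathcal K,M,p,q$. They have $L\ge\gamma\sigma$, and $\kappa$ lies in a bounded subset of $[1/\varepsilon,\infty)$. Each problem has exactly one of the following properties, and no algorithm decides which:*

*(i) Every run of Algorithm 2.1 has Q-factor, and hence R-factor, at most $[1-\varphi]_++\varepsilon$.*

*(ii) Some run has Q-factor at least $2$ and R-factor $\hat r$. Here $\hat r$ is a rational number independent of $\theta$, and*

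$$\hat r\ge1-\frac{c_*+\varepsilon}{\kappa}\ge1-\varepsilon.$$

*Proof.* Only $H_0$ and $Z$ vary with $\theta$, and Step 4 computes them. By (4.2) and (4.5),

$$1/\varepsilon\le L\le\kappa\le\frac{t_+}{\hat\rho(h_0-\delta)},\qquad \kappa(1-\hat r)\le\frac{\hat\lambda t_+h}{h_0-\delta}<c_*+\varepsilon.$$

Also $c_*\le2\sigma(1-\sigma)\le1/2$. This proves the stated bounds on $L$, $\kappa$ and $\hat r$. It also shows that (i) and (ii) exclude each other.

Let $\theta$ be mortal, and take a run that does not stop. Suppose that all its small iterates had $(v,e)=0$. By Lemma 4.1, a tail of the sequence $\hat r^{-k}y^k$ would be a nonzero orbit of $\Pi W$ in $\Lambda_\theta$. This contradicts Lemma 3.3(ii), so Lemma 4.2 applies. The vectors $u^k$ and $z^k$ differ only by the scaling of one coordinate of $y^k$. Hence $\|u^k\|/\|z^k\|\to1$, and (i) holds.

Let $\theta$ be immortal, and let $\tilde y^k$ be the orbit in Lemma 3.3(iii). For small $s_0>0$, Lemma 4.1 shows that $z^k=s_0\hat r^k(\tilde y^k,0,0)$ is a run. Its R-factor is $\hat r$. Whenever the first coordinate of $w$ jumps from zero,

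$$\|u^{k+1}\|/\|u^k\|\ge\hat rB_2B_0/B_1\ge2.$$

Thus (ii) holds. Lemma 3.1 completes the proof. □

**Corollary 4.4.** *Fix rational parameters of Algorithm 2.1, and consider rational problems that satisfy Assumption 2.1.*

*(a) The infimum of $r(\mathcal P)$ is $[1-\varphi]_+$. Over problems with $L\ge\gamma\sigma$, the infimum of $(\kappa+\kappa_0)(1-r(\mathcal P))$ is $c_*$.*

*(b) There is an algorithm that computes $r(\mathcal P)$ with absolute error at most a constant $\Delta$ if and only if $\Delta\ge\frac12\min\{1,\varphi\}$.*

*(c) Let $U$ be any computable rational-valued function with $r(\mathcal P)\le U(\mathcal P)$ for all $\mathcal P$. For each $\varepsilon$ as in Theorem 4.3, infinitely many problems satisfy*

$$r(\mathcal P)\le[1-\varphi]_++\varepsilon\qquad\text{and}\qquad U(\mathcal P)\ge1-\frac{c_*+\varepsilon}{\kappa}\ge1-\varepsilon.$$

*(d) No algorithm decides whether all runs $\{u^k\}$ of a given problem are Q-linear.*

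*Proof.* Both cases of Theorem 4.3 occur, since otherwise the question would be decidable. Letting $\varepsilon\to0$ and using Theorem 2.1 gives (a).

For (b), the midpoint of the interval from $[1-\varphi]_+$ to $1$ has error at most $\frac12\min\{1,\varphi\}$. Any smaller error bound would separate the two cases of Theorem 4.3 for small $\varepsilon$.

For (c), every immortal $\theta$ has $U(\mathcal P_\theta)\ge\hat r$. If only finitely many mortal $\theta$ did so too, then this test and a finite table of exceptions would decide immortality.

Part (d) follows directly from Theorem 4.3. □

## 5. Other Stepsizes and Remarks

The construction also applies to two standard corrector stepsizes. In both cases we keep the search (2.1), restarted from $1$, and the final projection in (2.2).

**Theorem 5.1.** *Fix rational $\sigma,\gamma\in(0,1)$ and $\varphi\in(0,2)$. Replace $\lambda$ in (2.2) either by the projection-contraction stepsize $\varphi\langle R,d\rangle/\|d\|^2$ of [7, 13], or by Tseng's stepsize $1$ of [16]. There is $r_1<1$, depending only on $\sigma$, $\varphi$ and the rule, with the following property.*

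*For every $\varepsilon\in(0,1-r_1)$ there is a computable family of rational problems over one fixed cone, satisfying Assumption 2.1. For each problem, either every run has Q-factor at most $r_1$, or some run has R-factor at least $1-\varepsilon$ and Q-factor at least $2$. No algorithm decides which case holds.*

*Proof.* We check each place where the formula for $\lambda$ was used.

In (2.4), the quantity $2\langle d,R\rangle-\lambda\|d\|^2$ is at least $(2-\varphi)(1-\sigma)\|R\|^2$ for the first rule, and at least $(1-\sigma^2)\|R\|^2$ for the second. In both cases $\lambda\ge\min\{1,c/(1+\sigma^2)\}$. So $\|z^k-z^*\|$ still decreases to zero.

In Step 1, take $h_0=h_2=\sigma/8<h_1<h<\bar h=\sigma/4$ and any rational $t\in(\gamma\sigma,\sigma)$. At small points $\lambda\le2/(1-\bar h)\le8/3$. Hence $\mu(h)$, $\mu(h_1)$ and $\mu(h_2)$ lie in $(0,1)$, and (4.8) holds. Drop the conditions involving $c_*$, and take $\hat\rho$ small enough that also $\hat r\ge1-\varepsilon$.

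For the first rule put $\hat\lambda=\varphi/(1+t^2)$, and replace the term $(1+t^2)\|y\|^2$ in (4.4) by $(1+t^2)\langle y,(I-\hat\rho H_y)y\rangle$. The form is still within $5\hat\rho\|y\|^2$ of $t^2\|y\|^2$. In Lemma 4.1 we now get $\|d\|^2=(1+t^2)\langle R,d\rangle$, so $\lambda=\hat\lambda$. For the second rule keep (4.4) and put $\hat\lambda=1$.

At the end of the proof of Lemma 4.2, we get $\mu(h_2)=r_0+O(\delta)$. Here $r_0=1-\varphi h_2$ for the first rule, and $r_0=1-h_2(1-h_2)$ for the second. Put $r_1=(1+r_0)/2$ and take $\delta$ small. The arguments for mortal and immortal $\theta$ in Theorem 4.3 then apply unchanged. □

**Example 5.1.** The first two experiments in [14] use $\sigma=0.6$, $\gamma=0.8$ and $\varphi=1.98$. Then $c_*\approx0.309$ and $\kappa_0=150$. For these parameters, no algorithm distinguishes strongly monotone problems with rate at most $0.001$ from those with rate at least $0.999$.

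**Remark 5.1.** Our results, like [14, Theorem 4.7], concern the worst starting point. The slow runs constructed here start from special real points, and the fixed dimension is very large. The construction also uses a nonsymmetric matrix, a degenerate solution, and the equality constraints $Bz=0$ allowed in (1.1). We do not know whether the same gap holds for the nonnegative orthant or for almost all starting points.
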